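# BLOCKING AMPLIFIES CURVATURE: PERIOD-DEPENDENT REGRET EXPONENTS IN BANDIT CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic convex bandits in which playing $x$ blocks the interior of $x+\varepsilon B$ for $p-1$ rounds, where $B$ is a symmetric convex body. We study the exponent of $T$ in the minimax regret on the unit ball, with Lipschitz losses, Gaussian noise, fixed $p$, and fixed small $\varepsilon$. For $p=2$, shapes that are easy to approximate by polytopes have exponents close to $1/2$. We show that longer periods destroy this advantage. In every dimension $d\ge2$, either the exponent is $1/2$ for all $p$, or it is at least $2/3-O(1/p)$. The second case occurs exactly when the polytope approximation exponent of $B$ is positive. In the plane the regret exponent never exceeds $2/3$, so its only possible limits as $p\to\infty$ are $1/2$ and $2/3$. The order $1/p$ cannot be improved in general. Finally, for each $\theta\in[3/4,1)$ we construct a planar shape whose minimax regret at every period $p\ge 2$ is $T^{(2+\Gamma_p)/(4+\Gamma_p)+o(1)}$, where $\Gamma_p=2-\theta^{\lfloor (p-1)/2\rfloor}-\theta^{\lceil (p-1)/2\rceil}$. For this shape, each additional round of blocking raises the exponent.

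## 1 INTRODUCTION

In fixed dimension, stochastic bandit convex optimization has regret $\widetilde O(\sqrt T)$ (Agarwal et al., 2013). Anonymous (2026), cited below as [A], adds a rule motivated by surface probing: each action blocks a Euclidean ball around itself for $p-1$ rounds. For $p=2$, [A] finds the regret exponent $(d+1)/(d+3)$. For $p>2$, it places the exponent between this value and $(d+1)/(d+2)$. Neither exponent involves $p$.

The period-two algorithm of [A] replaces the blocked ball by a polytope and solves one convex problem per facet. This suggests a route to better bounds. If the number of facets governed the cost of blocking at every period, the lower exponent of [A] would be tight, and a nearly polygonal blocked region would always give regret near $\sqrt T$. We determine how far this route can go.

Let $a(B)$ be the exponent of the number of facets needed to approximate the blocked shape $B$, and let $\rho_p(B)$ be the regret exponent. Both are defined as upper limits. On the unit ball, with Gaussian noise and $\varepsilon$ small relative to $1/p$, we prove the following.

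- **A lower bound for every shape** (Theorem 4.1). If $d\ge2$, $k\ge1$ and $p\ge4k+3$, then $\rho_p(B)\ge\frac23-\frac{5}{6(k\,a(B)+5)}$.
- **A planar dichotomy** (Corollary 4.2). For $d=2$, the exponent is $1/2$ at all periods if $a(B)=0$, and it tends to $2/3$ otherwise. For the disk, both exponents of [A], $3/5$ and $3/4$, are therefore loose at large periods.
- **An exact hierarchy** (Theorem 5.1). For explicit planar shapes we compute $\rho_p$ for every $p$. It is strictly increasing.

The mechanism is that a thin convex valley forces an optimal cycle to form a chain of touching points. Each curved contact offers several nearly indistinguishable choices. Learned separately, these choices would have additive cost. We design the loss so that the position of one point records all the choices at once. A perturbation near that point then rewards a single combination, and the numbers of choices multiply.

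Our results concern the exponent of $T$, with constants depending on $B,p,\varepsilon$. For $d\ge3$ we do not determine the limiting exponent when $a(B)>0$.

**Related work.** The closest work is [A]. We use its benchmark, its localization and buffer arguments, its algorithm for finitely many convex branches, and its change-of-measure scheme. Its hard instances rotate one rigid packing, which gives an exponent independent of $p$. Finite-arm blocking was introduced by Basu et al. (2019). Cesa-Bianchi et al. (2026) obtain a $T^{2/3}$ rate for adversarial rewards through a connection with switching costs. Our losses are stationary, and transitions play no part in our lower bounds.

Approximation exponents of convex bodies go back to Schneider & Wieacker (1981); see also Vernicos & Walsh (2018). The covering step in Lemma B.1 is a barrier version of the Macbeath-region coverings of Arya et al. (2017) and Abdelkader & Mount (2026). Our nested digit expansions resemble those used for iterated sumsets (Fraser et al., 2019), and the covering cost in Appendix D resembles the dimension profiles of Falconer & Howroyd (1997). The difficulty specific to blocking is to realize such expansions as global minimizers of one convex loss over all packings.

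## 2 PRELIMINARIES

Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and let $B$ be a known origin-symmetric convex body with norm $\|\cdot\|_B$. An *$\varepsilon$-packing* is a $p$-tuple with pairwise $B$-distances at least $\varepsilon$. A *unit packing* is a $1$-packing in $\mathbb R^d$. A policy is admissible if actions fewer than $p$ rounds apart have $B$-distance at least $\varepsilon$. Throughout we assume
$$4p\varepsilon B\subseteq\mathcal X.\tag{1}$$

The loss lies in the class $\mathcal F$ of convex 1-Lipschitz functions $\mathcal X\to[0,1]$, and observations carry independent $N(0,1)$ noise. Write $F(P)$ for the average loss on a tuple $P$, and $v_\varepsilon$ for its minimum over $\varepsilon$-packings in $\mathcal X$. Define
$$\mathfrak R_T:=\inf_{\pi\text{ admissible}}\ \sup_{f\in\mathcal F}\Big(\mathbb E\sum_{j=1}^Tf(x_j)-Tv_\varepsilon\Big),\qquad \rho_p(B):=\limsup_{T\to\infty}\frac{\log\mathfrak R_T}{\log T}.$$
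Our bounds on $\rho_p$ hold for every fixed $\varepsilon$ satisfying (1), so we omit $\varepsilon$ from the notation.

Let $N_B(\delta)$ be the least size of a set of linear functionals, each of dual norm at most one, whose maximum is at least $1-\delta$ everywhere on $\partial B$. Put
$$a(B):=\limsup_{\delta\to0}\frac{\log N_B(\delta)}{\log(1/\delta)}.$$
Polytopes have $a=0$, and the Euclidean ball has $a=(d-1)/2$. Appendix A obtains three basic facts from the arguments of [A].

**Lemma 2.1** (Transfers and benchmarks).

(a) *From any admissible history, any $\varepsilon$-packing in $\mathcal X$ can be cycled after $p-1$ intermediate actions.*

(b) *$v_{(1+\eta)\varepsilon}\le v_\varepsilon+\eta$ for $0\le\eta\le1$.*

(c) *$\mathfrak R_T\ge\sqrt T/16$.*

## 3 GENERAL SHAPE: UPPER BOUNDS

### 3.1 Convex branches

We first record what facet counting gives.

**Proposition 3.1.** *With $A=\binom p2a(B)$, we have $\rho_p(B)\le(1+A)/(2+A)$.*

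*Proof.* Suppose transfers have bounded length, and $J$ compact convex sets of feasible packings contain a packing with loss at most $v_\varepsilon+b$. Lemma F.2 of [A] gives regret $bT+\widetilde O(\sqrt{JT}+J)$. Its proof uses the blocking rule only through the transfers.

Form a branch by choosing one of the $N_B(\delta)$ functionals for each pair and requiring it to be at least $\varepsilon$ on their difference. For $\delta\le1/2$, the branches contain every $(1+2\delta)\varepsilon$-packing. Thus $b\le2\delta$ and $J\le\delta^{-A-o(1)}$. Take $\delta=T^{-1/(2+A)}$. □

### 3.2 Nearly convex branches

To match our lower bounds, observations must be shared between branches. Say that a set $\mathcal C$ of unit packings has *defect* $V\in[0,1]$ if $(1-\sigma)P+\sigma P'$ is a $(1-\sigma V)$-packing for all $P\in\mathcal C$, $P'\in\operatorname{conv}\mathcal C$ and $\sigma\in[0,1]$. Let
$$\mathcal M_p(\Delta):=\inf\sum_{\mathcal C}\Big(1+\frac{V_{\mathcal C}}\Delta\Big),$$
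where the infimum is over finite covers of all unit packings by sets $\mathcal C$ of defect $V_{\mathcal C}$.

**Theorem 3.2** (Planar upper bound). *Let $d=2$ and assume (1). If $\mathcal M_p(\Delta)\le\Delta^{-\Gamma/2-o(1)}$ as $\Delta\to0$, then*
$$\rho_p(B)\le\frac{2+\Gamma}{4+\Gamma}.$$
*The hypothesis always holds with $\Gamma=2$, so $\rho_p(B)\le2/3$.*

The policy eliminates packings in phases. In each phase it contracts the survivors slightly toward their centroid. This bounds the variation of the subgradients, so a small number of evaluations determines the loss of every survivor. Appendix B gives the proof. We make no claim about computation time.

## 4 GENERAL SHAPE: STATISTICAL LOWER BOUND

**Theorem 4.1** (Amplification). *Let $d\ge2$ and assume (1). For every symmetric convex body $B$ and all integers $k\ge1$ and $p\ge4k+3$,*
$$\rho_p(B)\ge\frac23-\frac5{6\,(k\,a(B)+5)}.$$

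Combining this with Lemma 2.1(c) and Section 3 gives the dichotomy.

**Corollary 4.2.** *Assume (1) at each period. If $a(B)=0$, then $\rho_p(B)=1/2$ for all $p$. If $a(B)>0$, then $\liminf_{p\to\infty}\rho_p(B)\ge2/3$, and for $d=2$ the limit exists and equals $2/3$.*

Our constructions use the following framework. Fix $e\in\partial B$. Choose linear coordinates $(t,w)\in\mathbb R\times\mathbb R^{d-1}$ such that $e=(1,0)$, $B\subseteq\{|t|\le1\}$, and $(0,w)\in B$ for $|w|\le1$. For such $w$, put
$$\bar\kappa(w):=1-\max\{t:(t,w)\in B\}\in[0,|w|].$$
Let $\kappa:=\max\{\bar\kappa,3|w|-1\}$ for $|w|\le1$, and $\kappa:=3|w|-1$ elsewhere. Then $\kappa$ is convex, nonnegative and 3-Lipschitz, and it equals $\bar\kappa$ for $|w|\le1/3$. Moreover,
$$t\ge0,\quad\|(t,w)\|_B\ge1\quad\Longrightarrow\quad t\ge1-\kappa(w).\tag{2}$$

A *chain* is a tuple $x_i=(t_i,w_i)$, $1\le i\le p$, with
$$t_{i+1}-t_i+\kappa(w_{i+1}-w_i)\ge0\qquad(1\le i<p).$$
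It is *tight* if all these are equalities. The $x_i$ represent displacements from $p$ collinear points at unit spacing.

An *$(M,\delta)$-selector of size $s$* consists of compact convex sets $I_i\subseteq\{|w|\le s\}$, convex $10p^2$-Lipschitz functions $f_i$ on $\mathbb R^d$, and tight chains $x^1,\dots,x^M$ with $w_i^m\in I_i$ and $|t_i^m|\le s$, such that:

- **(S1)** $f_i(t,w)-(2i-p-1)t$ is $\frac12$-Lipschitz in $t$.
- **(S2)** Each $x^m$ minimizes $\sum_if_i(x_i)$ among chains with all $w_i\in I_i$.
- **(S3)** For one index $i_0$, the *hub*, $f_{i_0}$ is a maximum of finitely many convex $10p^2$-Lipschitz pieces. These include distinct pieces $H_1,\dots,H_M$, and $H_m$ exceeds every other piece by at least $\delta$ at $x^m_{i_0}$.

**Lemma 4.3** (Selectors force regret). *There are $s_0,c>0$, depending only on $B,p,\varepsilon$ and the coordinates, with the following property. If an $(M,\delta)$-selector of size at most $s_0$ exists, with $M\ge4p$ and $\delta\le1/4$, then for all $T$,*
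$$\mathfrak R_T\ge c\min\{T\delta,\sqrt{MT}\}-p.$$

To prove Theorem 4.1, we place $k$ movable points on each side of the hub. Each has $N$ possible positions, which shorten the chain by amounts that encode one base-$N$ digit. The two sides then determine $M=N^{2k}$ hub positions, with margins of order $M^{-1-O(1/k)}$. Appendix C gives the details.

## 5 EXPLICIT SHAPES: MATCHING MINIMAX BOUNDS

For compact $Z\subseteq[0,1/8]$ containing $0$, define
$$B_Z:=\{(t,w)\in\mathbb R^2:\ |w|\le1,\ \ |t+zw|\le1+z^2/2\ \text{ for all }z\in Z\}.$$
This is a square trimmed by tangents to two parabolas. Here $\bar\kappa(w)=\max_{z\in Z}(zw-z^2/2)$, and the maximum is attained at a point of $Z$ nearest to $w$.

**Theorem 5.1** (Exact exponent at every period). *Let $0<\alpha\le1/4$, $\theta=1-\alpha$, and*
$$Z=\{0\}\cup\bigcup_{m\ge2}4^{-m}\big(\{1\}\cup\{1+j^{-\theta/\alpha}:j\ge1\}\big).$$
*Then $a(B_Z)=\alpha/2$. For every $p\ge2$ and every fixed $\varepsilon$ satisfying (1),*
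$$\mathfrak R_T=T^{\frac{2+\Gamma_p}{4+\Gamma_p}+o(1)},\qquad\Gamma_p=2-\theta^{\lfloor(p-1)/2\rfloor}-\theta^{\lceil(p-1)/2\rceil}.$$

For $\alpha=1/4$ the exponents are:

| $p$ | 2 | 3 | 4 | 5 | $\to\infty$ |
|---|---|---|---|---|---|
| $\rho_p$ | $9/17$ | $5/9$ | $43/75$ | $23/39$ | $2/3$ |

In this construction each of the $p-1$ contacts carries a digit. Near an accumulation point, $Z$ has windows of length about $r^\theta$ with spacing about $r$. Nesting $k$ such windows gives about $r^{\theta^k-1}$ states, and the two sides of the hub contribute independently.

Other shapes converge more slowly, so the order of the error term in Theorem 4.1 is optimal.

**Proposition 5.2.** *For each $a\in(0,1/2)$ there is a planar $B$ with $a(B)=a$ such that, under (1),*
$$\rho_p(B)\le\frac23-\frac{1-2a}{9ap+6}\qquad\text{for all }p\ge2.$$

Both results are proved in Appendix D.

## REFERENCES

A. Abdelkader and D. M. Mount. Convex approximation and the Hilbert geometry. arXiv:2607.28885, 2026.

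A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.

[A] Anonymous. Stochastic bandit convex optimization with blocking constraints. arXiv:2612.38178, 2026.

S. Arya, G. D. da Fonseca, and D. M. Mount. On the combinatorial complexity of approximating polytopes. *Discrete Comput. Geom.*, 2017.

S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.

N. Cesa-Bianchi, J. Honda, Y. Kuroki, A. Miyauchi, and L. Zierahn. Learning periodic strategies in blocking bandits is as hard as bandits with switching costs. *COLT*, 2026.

K. J. Falconer and J. D. Howroyd. Packing dimensions of projections and dimension profiles. *Math. Proc. Cambridge Philos. Soc.*, 1997.

J. M. Fraser, D. C. Howroyd, and H. Yu. Dimension growth for iterated sumsets. *Math. Z.*, 2019.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

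R. Schneider and J. A. Wieacker. Approximation of convex bodies by polytopes. *Bull. London Math. Soc.*, 1981.

C. Vernicos and C. Walsh. Flag-approximability of convex bodies and volume growth of Hilbert geometries. arXiv:1809.09471, 2018.

## A PROOF OF LEMMA 2.1

(a) At each step, avoid the $\varepsilon B$-neighborhoods of the last $p-1$ actions and of the $p$ targets. Their total volume is less than that of $4p\varepsilon B\subseteq\mathcal X$.

(b) Let $z$ minimize $f$. A point of an optimal packing outside $z+2p\varepsilon B$ can be moved toward $z$ into that set, because the other points exclude $B$-length at most $2(p-1)\varepsilon$ from the segment. The loss does not increase. After doing this for every point, replace $x_i$ by $(1-\eta)x_i+\eta\cdot2(x_i-z)$. Differences are multiplied by $1+\eta$. By (1), $2(x_i-z)\in\mathcal X$, so the points remain in $\mathcal X$ and the loss rises by at most $\eta$.

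(c) Take $f_\pm(x)=\frac12\pm\langle u,x\rangle/(4\sqrt T)$ for a unit vector $u$. By (1), there are packings with centroids $\mp u/2$, so both benchmarks are at most $\frac12-1/(8\sqrt T)$. The two interaction laws have KL divergence at most $1/8$. By Pinsker's inequality, their expectations of $\sum_j\langle u,x_j\rangle$ differ by at most $T/2$. The average regret is thus at least $\sqrt T/8-\sqrt T/16$. □

## B PROOF OF THE PLANAR UPPER BOUND

### B.1 Estimation on an arbitrary finite set

We use the universal barrier (Nesterov & Nemirovskii, 1994, Chapter 2). The interior of any convex body $Q\subset\mathbb R^3$ carries a smooth function $\Phi$ with positive definite Hessian, whose local norms $\|v\|_y=(v^\top\nabla^2\Phi(y)v)^{1/2}$ satisfy:

1. $y+v\in Q$ whenever $\|v\|_y\le1$.
2. If $s=\|y'-y\|_y<1$, then $(1-s)\|v\|_y\le\|v\|_{y'}\le\|v\|_y/(1-s)$.
3. $\langle\nabla\Phi(y),y'-y\rangle\le C$ for all $y'\in Q$, with $C$ an absolute constant.

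**Lemma B.1.** *Let $A\subset\mathbb R^2$ be finite and $0<\gamma\le W$. Suppose a convex $f$ has subgradients with $\langle g_x-g_y,x-y\rangle\le W$ for all $x,y\in A$. Then $O(W/\gamma)$ adaptive evaluations in $A$, each with error at most $\gamma/8$, determine $f$ on $A$ to within $\gamma$.*

*Proof.* **Normalization.** Choose affine coordinates in which a largest triangle in $A$ has vertices $0,e_1,e_2$. Then $A\subseteq[-1,1]^2$. Evaluate $f$ at these vertices, and let $\ell$ be the affine interpolant of the results. If $A$ is collinear, use a longest segment and functions of one coordinate.

Each tangent $\ell_x=f(x)+\langle g_x,\cdot-x\rangle$ satisfies $0\le f-\ell_x\le W$ on $A$. Hence $|\ell_x-\ell|\le2W$ at the vertices. It follows that $u=(\max_x\ell_x-\ell)/(10W)$ is convex and 1-Lipschitz. On $A$ it equals $(f-\ell)/(10W)$ and has absolute value at most one.

Suppose we know a convex 1-Lipschitz $g$ with $|u-g|\le\eta\le1$ on $A$. We show how to halve this error using $O(1/\eta)$ evaluations of $u$ with error $\eta/8$. Starting from $g=0$ and summing over dyadic $\eta>\gamma/(10W)$ then proves the lemma.

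**Covering.** Let $S$ be the graph of $g$ over $A$, and let $Q$ be the closed $\eta$-neighborhood of $\operatorname{conv}S$. Greedily choose centers in $S$ until every $y\in S$ has a center $c$ with $\|y-c\|_c\le1/32$. By property 2, the ellipsoids $\{y:\|y-c\|_c\le1/128\}$ are disjoint, and $\sqrt{\det\nabla^2\Phi}$ has integral $\Omega(1)$ over each. Call their union $E$.

Since $g$ is convex, $S$ lies on the boundary of $\operatorname{conv}S$. Each center therefore has distance exactly $\eta$ from $\partial Q$. This distance is concave on $Q$, so by property 1 it lies in $[\eta/2,3\eta/2]$ on $E$. Thus $\operatorname{vol}E=O(\eta)$, and property 3 gives $|\nabla\Phi|=O(1/\eta)$ on $E$. Because $\nabla\Phi$ is injective, Cauchy–Schwarz yields
$$\#\text{centers}\lesssim\int_E\sqrt{\det\nabla^2\Phi}\le\big(\operatorname{vol}E\cdot\operatorname{vol}\nabla\Phi(E)\big)^{1/2}=O(1/\eta).$$

**Refinement.** Let $u'$ be any convex 1-Lipschitz function within $\eta$ of $g$ on $A$. The convex function $D(x,s)=u'(x)-s$ is at most $3\eta$ on $Q$ and at least $-\eta$ on $S$. If $\|v\|_c\le1/32$, then $c\pm32v\in Q$, so $D(c\pm v)\le D(c)+\eta/8$. Midpoint convexity now gives $|D(c+v)-D(c)|\le\eta/8$.

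Evaluate $u$ at the points of $A$ under the centers. Choose any $u'$ as above that is within $\eta/8$ of all the results; $u$ itself qualifies. Then $|u-u'|\le\eta/4$ at those points, and $|u-u'|\le\eta/2$ on $A$. □

### B.2 Proof of Theorem 3.2

Let $\Delta=T^{-2/(4+\Gamma)}$ and $L=\lceil\log_2(1/\Delta)\rceil$, with $T$ large. Put $\varepsilon'=(1+2L\Delta)\varepsilon$, and scale a nearly optimal cover by $\varepsilon'$. The initial active set is a finite $\Delta$-net of the $\varepsilon'$-packings in $\mathcal X$, each assigned to a class of the cover that contains it.

Run phases $\gamma=1,\frac12,\frac14,\dots$ while $\gamma\ge16L\Delta$. There are at most $L$ phases, each with three steps.

1. In each class, let $Q$ be the convex hull of the active tuples and $C$ its centroid. Put $\tau=\Delta/(\gamma+V)$, where $V$ is the defect. Replace each active $P$ by $\widehat P=(1-\tau)P+\tau C$.
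2. Estimate every $F(\widehat P)$ to within $\gamma/16$, applying Lemma B.1 to each class and each of the $p$ positions. A point is evaluated by cycling an active tuple that contains it.
3. Retain the tuples whose estimates are within $\gamma/8$ of the smallest estimate over all classes.

After the last phase, cycle any survivor.

**Feasibility.** Each contraction has $\tau V\le\Delta$. Hence every tuple in $(1-\tau)P+\tau Q$ has the form $(1-\sigma)P_0+\sigma P_1$, where $P_0$ is in the class, $P_1$ is in its convex hull, and $\sigma V\le L\Delta$. Its separation is at least $(1-L\Delta)\varepsilon'\ge\varepsilon$.

**Elimination.** Suppose the estimates are accurate. We claim that active tuples have loss at most $v_\varepsilon+\gamma$, which is clear for $\gamma=1$. By convexity, contraction preserves this bound and increases each loss by at most $\tau\gamma\le\Delta$. A best tuple always survives step 3. By Lemma 2.1(b), the least active loss therefore stays at most $v_\varepsilon+4L\Delta$. Every survivor has loss at most $v_\varepsilon+4L\Delta+\gamma/4\le v_\varepsilon+\gamma/2$, proving the claim.

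**Subgradients.** Since $\dim Q\le2p$, the centroid satisfies $C\pm(P'-C)/(2p)\in Q$ for all $P'\in Q$. On $(1-\tau)P+\tau Q$, feasibility and convexity give $v_\varepsilon\le F\le v_\varepsilon+\gamma$. Thus any subgradient $G$ of $F$ at $\widehat P$ obeys $|\langle G,P'-C\rangle|\le2p\gamma/\tau$. For two active tuples in one class, it follows that
$$\langle G-G',\widehat P-\widehat P'\rangle\le8p\gamma/\tau.$$
The left side is an average of $p$ nonnegative terms, one per position. So Lemma B.1 applies with $W=8p^2\gamma/\tau$ and uses $O(1/\tau)$ evaluations.

**Regret.** Each evaluation takes one transfer and $O(\gamma^{-2}\log T)$ cycles, fails with probability at most $T^{-2}$, and costs $O(\gamma^{-1}\log T)$ regret. If the data are ever inconsistent, the policy keeps cycling its current packing. Failures contribute $O(1)$ in expectation. One phase costs
$$O\Big(\sum_{\mathcal C}\frac{\gamma+V_{\mathcal C}}\Delta\cdot\frac{\log T}\gamma\Big)=O\Big(\frac{\mathcal M_p(\Delta)\log T}\Delta\Big).$$
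The total is $O(\mathcal M_p(\Delta)\Delta^{-1}\log^2T+T\Delta\log T)$, which gives the stated exponent.

Finally, cover $\partial B$ by finitely many sets of $B$-diameter at most one. Classify packings by the sets containing their normalized differences. A norming functional for a difference in one packing is nonnegative on the corresponding difference throughout its class. Each class therefore has defect one, and $\mathcal M_p(\Delta)=O(1/\Delta)$. □

## C PROOF OF THE GENERAL LOWER BOUND

### C.1 Proof of Lemma 4.3

**Removing the sets $I_i$.** Given any chain, let $D=\sum_i\operatorname{dist}(w_i,I_i)$. Project each $w_i$ onto $I_i$ and add $3iD$ to $t_i$. The result is a chain, and $\sum f_i$ changes by at most $C_pD$. Add $C_p\operatorname{dist}(w,I_i)$ to $f_i$, and the corresponding term to every hub piece. Now (S2) holds among all chains, while (S1) and (S3) are unchanged.

**One convex function.** Put $\tau_i=i-(p+1)/2$, $q_i=(\tau_i,0)$, and
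$$G_i(x)=f_i(x-q_i)-f_i(0)+\tau_i^2,\qquad G=\max_iG_i.$$
For $i\ne j$, (S1) gives
$$G_i(q_j)\le\tau_j^2-(i-j)^2+\tfrac12|i-j|\le G_j(q_j)-\tfrac12.$$
For small $s_0$, it follows that $G_j$ exceeds every other $G_i$ by at least $1/4$ at $q_j+x_j^m$.

The tuple $P^m=(q_i+x_i^m)_i$ is a unit packing. Indeed, consecutive differences lie on $\partial B$, and all other differences have $|t|\ge1$. By (1), $\varepsilon P^m$ lies in $\mathcal X$.

Conversely, sort any unit packing by $t$ and subtract $q_i$ from its $i$th point. By (2), the result is a chain. Since $G\ge G_i$, (S2) shows that every $P^m$ minimizes the sum of $G$ over all unit packings.

**Alternatives.** Let $\Delta=\min\{\delta,\sqrt{M/T}/(2p)\}$. Obtain $G^m$ from $G$ by lowering the piece $H_m$ by $\Delta$. Then $G^m$ is convex and lies between $G-\Delta$ and $G$. It equals $G-\Delta$ at the hub of $P^m$. It differs from $G$ only where $H_m$ is the unique largest hub piece, and these sets are disjoint for different $m$.

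Put $G^0=G$. For a small constant $c_0\le1$, all the losses
$$f^m(x)=\tfrac12+c_0\big(G^m(x/\varepsilon)-G(0)\big),\qquad 0\le m\le M,$$
lie in $\mathcal F$. Let $N_m$ count the plays at which $f^m\ne f^0$. Splitting time into blocks of $p$ rounds shows that the regret under $f^m$ is at least
$$c_0\Delta\,(T/p-\mathbb E_mN_m)-p.$$
The KL divergence from the law under $f^0$ to the law under $f^m$ is at most $\Delta^2\mathbb E_0N_m/2$, and $\sum_mN_m\le T$. Pinsker's and Jensen's inequalities give
$$\frac1M\sum_{m=1}^M\mathbb E_mN_m\le\frac TM+\frac{T\Delta}2\sqrt{\frac TM}\le\frac T{2p}.$$
Averaging the regrets proves the lemma. □

**Arms.** Give the link between points $i$ and $i+1$ the weight $i(p-i)$. The slope $2i-p-1$ in (S1) is the weight to the left of point $i$ minus the weight to its right. Reversing a chain and negating its points preserves both the chain inequalities and this rule.

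We therefore describe only the right arm of a selector. Relabel the hub as $0$ and the arm as $1,\dots,n$. Let $\Lambda_i\ge1$ be the weight of link $(i-1,i)$, with $\Lambda_{n+1}=0$. The left arm uses primed symbols and sees the hub displacement as $-x$. The required slopes are $\Lambda_i-\Lambda_{i+1}$ on the arm and $\Lambda_1'-\Lambda_1$ at the hub.

### C.2 Extracting choices from the boundary

Put $K(w)=\kappa(w)+\kappa(-w)$.

**Lemma C.1.** *Let $0<a'<a(B)$. One can choose $e$ so that, for every $s\in(0,1/4]$, the following holds for arbitrarily small $\delta$. Put $N=\lceil\delta^{-a'}\rceil$, $\mu=\delta^3/32$ and $\eta=\mu^2/3$. There are convex 3-Lipschitz functions $\kappa_1,\dots,\kappa_N$ with maximum $\kappa$ such that each $K(\Omega_j)$ contains a closed interval of length $\eta$, where*
$$\Omega_j=\{w:\ |w|\le s,\ \ \kappa_j(w)\ge\kappa_{j'}(w)+\mu\text{ for all }j'\ne j\}.$$

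*Proof.* Define $N_U(\delta)$ like $N_B(\delta)$, but require the inequality only on $U\subseteq\partial B$. This quantity is subadditive in $U$. By compactness, there is an $e$ whose neighborhoods all have upper exponent $a(B)$. Let $U=\{(1-\kappa(w),w):|w|\le s/4\}$.

For $|w|\le s/4$, let $\omega$ maximize $\kappa(\omega)-|\omega-w|^2/\delta$. Then $|\omega-w|\le3\delta$. With $g=2(\omega-w)/\delta$,
$$\kappa(v)\le\kappa(\omega)+\langle g,v-\omega\rangle+|v-\omega|^2/\delta\qquad\text{for all }v.\tag{3}$$
In particular, $g=\nabla\kappa(\omega)$. Among all these points $\omega$, choose a family whose gradients form a maximal $\delta$-separated set.

By monotonicity of the gradient, the maximum of their tangent planes is within $\delta$ of $\kappa$ at every such $\omega$. It is therefore within $19\delta$ at every $|w|\le s/4$. Each tangent gives a supporting inequality $t+\langle g,w\rangle\le\beta$ for $B$, with $\beta\ge1$ because $e\in B$. So the family has at least $N_U(19\delta)$ members, which exceeds $N$ for arbitrarily small $\delta$. At most one gradient has norm below $\delta/2$. Keep $N$ other members $\omega_j$, with gradients $g_j$.

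Assign every supporting affine function of $\kappa$ to the $g_j$ nearest its slope, and let $\kappa_j$ be the supremum of those assigned to $j$. By (3), an affine minorant of slope $g'$ lies at least $\delta|g'-g_j|^2/4$ below $\kappa$ at $\omega_j$. Hence $\kappa_j(\omega_j)\ge\kappa_{j'}(\omega_j)+2\mu$ for $j'\ne j$. The zero minorant similarly gives $K(\omega_j)\ge2\mu$.

The segment from $\omega_j$ to $(1+\mu/6)\omega_j$ therefore lies in $\Omega_j$. Since $K$ is convex and $K(0)=0$, it increases by at least $\mu^2/3$ along this segment. □

### C.3 Proof of Theorem 4.1

If $a(B)=0$, use Lemma 2.1(c). Otherwise fix $0<a'<a(B)$, take $e$ from Lemma C.1, and fix $s_1$ much smaller than $\min\{s_0,1\}$. Let $K_0=\max_{|w|\le s_1}K(w)>0$. Apply Lemma C.1 with $s=K_0/(12k)$, so that $0\le K\le K_0/(2k)$ on each $\Omega_j$. For $|u|\le1$, define
$$\psi_{i,u}(y)=\Lambda_iy-\tfrac\mu2y^2+\tfrac\mu2(y-u)^2.$$
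This function is affine in $y$, with slope at least $1/2$.

We build an arm from its far end. Say that point $i$ *carries* a finite set $S$ if $I_i=\{0\}$ and the following two properties hold for the subchain $i,\dots,n$. First, whenever all $w_j\in I_j$,
$$\sum_{j\ge i}f_j(x_j)\ge\min_{u\in S}\psi_{i,u}(t_i).\tag{4}$$
Second, for each $u\in S$, some such subchain is tight, has $t_i=u$, and attains equality.

**Start.** With $f_n=\psi_{n,-K_0/2}(t)$, point $n$ carries $\{-K_0/2\}$.

**Copy step.** If point $i+1$ carries $S$, then so does point $i$ with $f_i=(\Lambda_i-\Lambda_{i+1})t$. This follows from $t_{i+1}\ge t_i$.

**Branch step.** Suppose point $i+2$ carries $S$. Choose any $\omega_j\in\Omega_j$, and put $b_j=K(\omega_j)$. Set $I_{i+1}=\{|w|\le s\}$, $I_i=\{0\}$, $f_i=(\Lambda_i-\Lambda_{i+1})t$, and
$$f_{i+1}(t,w)=\max_{u\in S,\ j\le N}\Big[\psi_{i+1,u+b_j}\big(t+\kappa_j(w)\big)-\psi_{i+2,u}\big(t-\kappa(-w)\big)\Big].$$
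Every bracket is convex. We claim that point $i$ carries $S+\{b_1,\dots,b_N\}$.

If $x_{i+1}=(t,w)$, the chain inequalities read $t_{i+2}\ge t-\kappa(-w)$ and $t_i\le t+\kappa(w)$. Choose $u$ attaining the minimum in (4) at point $i+2$, and $j$ with $\kappa_j(w)=\kappa(w)$. The bracket $(u,j)$ proves (4) at point $i$.

For equality, take $t_{i+2}=u$, $w=\omega_j$, and tight links, so that $t_i=u+b_j$. Bracket $(u,j)$ exceeds bracket $(u',j')$ by at least
$$\tfrac\mu2\mathbf 1\{j\ne j'\}+\tfrac\mu2(u-u')^2-\tfrac\mu2(u+b_j-u'-b_{j'})^2.$$
This is zero for $j=j'$. It is nonnegative for $j\neq j'$, because all values carried during $k$ branch steps lie in $[-K_0/2,0]\subset[-1,0]$. The claim follows.

**Digits.** Since $p\ge4k+3$, each arm can have at least $2k+1$ points. Use $k$ branch steps and fill the rest of the arm with copy steps. In branch step $q$, Lemma C.1 lets us choose
$$b_j\equiv(j-1)N^{-q}\eta\pmod\eta.$$
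Point $1$ of each arm then carries a set $S\subset[-K_0/2,0]$ of $N^k$ numbers, separated by at least $\eta N^{-k}$.

**Hub.** Put $I_0=\{|w|\le s_1\}$ and $f_0=\max_{u,u'\in S}H_{u,u'}$, where
$$H_{u,u'}(t,w)=-\psi_{1,u}\big(t-\kappa(-w)\big)-\psi'_{1,u'}\big(-t-\kappa(w)\big).$$
These pieces are convex. By (4), the total cost of every chain with $w_i\in I_i$ is nonnegative.

Given $(u,u')$, choose $w\in I_0$ with $K(w)=-u-u'\in[0,K_0]$, and put $t=u+\kappa(-w)$. The two arguments in $H_{u,u'}$ are then $u$ and $u'$. At this point $H_{u,u'}$ exceeds $H_{v,v'}$ by $\frac\mu2[(u-v)^2+(u'-v')^2]$. Joining the corresponding subchains gives a tight chain of total cost zero.

All slopes in $t$ are within $O(\mu)$ of their required values. The Lipschitz bounds follow from $\Lambda_i\le p^2/4$. We have therefore built a selector of size $O(s_1)$, with $M=N^{2k}$ and margin
$$\delta_*=\tfrac\mu2\eta^2N^{-2k}\asymp\delta^{15}/M.$$
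At $T=\lceil M/\delta_*^2\rceil\asymp\delta^{-6ka'-30}$, Lemma 4.3 gives regret $\Omega(\delta^{-4ka'-15})$. Hence
$$\rho_p(B)\ge\frac{4ka'+15}{6ka'+30}=\frac23-\frac5{6(ka'+5)}.$$
Let $a'\uparrow a(B)$. □

## D PROOFS FOR THE EXPLICIT SHAPES

### D.1 From boxes to branches

A *box* is a product of sets $Z\cap[z^-,z^+]$ with $z^\pm\in Z$. Its *width* is its largest side length.

**Lemma D.1.** *For $B=B_Z$, a cover of $Z^{p-1}$ by boxes of widths $s_j$ gives $\mathcal M_p(\Delta)\le C_p\sum_j(1+s_j^2/\Delta)$. Also, $2a(B_Z)$ equals the upper box dimension of $Z$.*

*Proof.* Consider a difference $(t,w)$ in a unit packing, with $t\ge0$. Call it *plain* if $t\ge1$, or $|w|\ge1$, or $t+\bar zw\ge1+\bar z^2/2$, where $\bar z=\max Z$. Any other difference has $0<w<1/8$ and $127/128\le1-\bar\kappa(w)\le t<1$. Two such vectors are at $B$-distance less than one. Thus each point is the left end of at most one nonplain pair, and there are at most $p-1$ such pairs.

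Fix the oriented nonplain pairs, and one linear separating inequality for each plain pair. There are $O_p(1)$ choices. For each nonplain pair, record a point $z\in Z$ nearest to $w$. Fix a box containing the resulting tuple, padded with zeros. Finally, specify for each pair whether $w<z^-$, $w>z^+$, or $w\in[z^-,z^+]$.

In the first two cases, $z$ is an endpoint and the separating inequality is fixed. In the third, the corresponding difference $(t',w')$ in any packing of the class satisfies $t'\ge1-w'^2/2$. Therefore
$$t'+zw'\ge1+z^2/2-(w'-z)^2/2.\tag{5}$$
Applying the functional $(t+zw)/(1+z^2/2)$ shows that the class has defect at most $s_j^2$.

For the last claim, use the functionals given by the extreme points of $Z$ in each grid interval of length $\sqrt\delta$, together with $w$ and all their negatives. The same three cases and (5) show that they approximate the norm to within $\delta$. Conversely, the boundary points $(1-z^2/2,z)$ and $(1-z'^2/2,z')$ have a midpoint of norm $1-\Omega((z-z')^2)$. One functional can be at least $1-\delta$ at both only if $|z-z'|=O(\sqrt\delta)$. □

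### D.2 Upper bounds

*Upper bound in Theorem 5.1.* Put $r=\sqrt\Delta$ and $n=p-1$. Cover $Z$ by $O(\log^2(1/r))$ pieces, each with a parameter $\sigma\in[0,1]$:

- $Z\cap[0,2r]$, with $\sigma=0$.
- For each $m$ with $4^{-m}>r$, the dyadic index blocks $N\le j<2N$ with $N=r^{-\alpha\sigma}\le r^{-\alpha}$. Each has $N$ points and diameter at most $r^{\theta\sigma}$.
- For each such $m$, the tail $j\ge r^{-\alpha}$ and its limit point, with $\sigma=1$.

For $u\in[0,1]$, each piece is covered by $O(r^{-\phi(\sigma,u)})$ intervals of length $r^u$, where
$$\phi(\sigma,u)=\min\{\alpha\sigma,(u-\theta\sigma)_+\}.$$
Taking $u=1$ bounds the box dimension of $Z$ by $\alpha$. The first $r^{-\alpha}$ terms of one sequence are $\Omega(r)$-separated, so equality holds and $a(B_Z)=\alpha/2$.

Cover a product of $n$ pieces at scale $r^u$. Its contribution in Lemma D.1 is $O(r^{-E(u)})$, where
$$E(u)=\sum_{i=1}^n\phi(\sigma_i,u)+2(1-u).$$
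Let $k=\lfloor n/2\rfloor$. Choose $u=1$ with probability $\theta^k$, and $u=\theta^j$ with probability $\alpha\theta^{k-j}$ for $1\le j\le k$. Then $\mathbb Eu=\theta^k(1+k\alpha)$.

The function $\sigma\mapsto\mathbb E\phi(\sigma,u)$ is piecewise linear, with breakpoints at powers of $\theta$. At $\sigma=\theta^i$ with $0\le i\le k$, it equals $\alpha\theta^i\,\mathbb P(u\ge\theta^i)=\alpha\theta^k$. For $\sigma\le\theta^k$ it is at most $\alpha\theta^k$. Hence some $u$ satisfies
$$E(u)\le2-2\theta^k+(n-2k)\alpha\theta^k=\Gamma_p.$$
Summing over the products gives $\mathcal M_p(\Delta)\le\Delta^{-\Gamma_p/2-o(1)}$. Apply Theorem 3.2. □

*Proof of Proposition 5.2.* Put $\alpha=2a$, $\theta=1-\alpha$, $n=p-1$ and $r_b=2^{-b!}$. Let $Z$ consist of $0$ and the blocks $\{jr_b:1\le j\le r_b^{-\alpha}\}$ for all large $b$. At scale $s$, each block has covering number $O(s^{-\alpha})$, and only $O(\log(1/s))$ blocks extend beyond $[0,s]$. Block $b$ attains this order at $s=r_b$. Thus $a(B_Z)=a$.

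Let $\Gamma=2n\alpha/(n\alpha+2\theta)$ and $\Delta_b=r_b^{n\alpha+2\theta}$. For $\Delta_{b+1}<\Delta\le\Delta_b$, cover the blocks up to $b$ by singletons and the rest by $[0,r_{b+1}^\theta]$. This gives
$$\mathcal M_p(\Delta)=O\big(r_b^{-n\alpha}(1+r_{b+1}^{2\theta}/\Delta)\big).$$
If $\Delta\ge r_{b+1}^{2\theta}$, the bound is $O(\Delta_b^{-\Gamma/2})=O(\Delta^{-\Gamma/2})$. Otherwise $r_b^{-1}=\Delta^{-o(1)}$ and $r_{b+1}^{2\theta}\le\Delta^{1-\Gamma/2}$, so it is at most $\Delta^{-\Gamma/2-o(1)}$. Theorem 3.2 yields
$$\rho_p\le\frac23-\frac{2\theta}{3(3n\alpha+4\theta)}\le\frac23-\frac{1-2a}{9ap+6}.\qquad\square$$

### D.3 The matching lower bound

Give the two arms $\lceil(p-1)/2\rceil$ and $\lfloor(p-1)/2\rfloor$ points. Fix distinct accumulation points $c,c'\in\{4^{-m}\}$, both much smaller than $s_0/p$. We describe an arm with $k\ge1$ points at $c$. All asymptotics are as $r\to0$.

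**Windows.** Put $\ell=\log(1/r)$, $R_1=r^{\theta^k}$, $R_{q+1}=R_q^{1/\theta}/\ell$ and $h=\ell R_1$. For $1\le q\le k$, let
$$D_q=\{(z-c)/h:\ z\in Z\cap[c+R_q,c+2R_q]\}.$$
All these digits are $O(1/\ell)$. Consecutive gaps in $D_q$ have order $R_q^{1/\theta}/h=\ell R_{q+1}/h$. Thus every digit in a later window is $o(1)$ times the smallest gap in $D_q$.

Call $\zeta\in\prod_qD_q$ *regular* if none of its digits is an extreme point of its window. There are $r^{\theta^k-1+o(1)}$ regular tuples.

**Coordinates.** For $0\le i\le k$, define $\tilde x_i=(\tilde t_i,\tilde w_i)$ by
$$w_i=ic+h\tilde w_i,\qquad t_i=-ic^2/2-ch\tilde w_i+h^2\tilde t_i.$$
For $z=c+h\xi$, the slack $t_i-t_{i-1}+z(w_i-w_{i-1})-z^2/2$ equals $h^2\sigma_i(\xi)$, where
$$\sigma_i(\xi)=\tilde t_i-\tilde t_{i-1}+\xi(\tilde w_i-\tilde w_{i-1})-\xi^2/2.$$
For small displacements, the chain inequality says that this slack is nonnegative at a $z\in Z$ nearest to $w_i-w_{i-1}$. Each tuple $\zeta$ gives a tight subchain
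$$X_i(\zeta)=\Big(\sum_{q=1}^k\zeta_q+\sum_{q>i}\frac{\zeta_q^2}2,\ \ \sum_{q\le i}\zeta_q\Big)$$
in these coordinates.

**Affine pieces.** Put $a_{iq}=\Lambda_q\big(\mathbf 1\{i>q\}-\frac i{k+1}\big)$, which vanishes for $i=0$ and $i=k+1$. For $1\le i\le k$, define
$$\lambda_i(\zeta)=\Lambda_i+\sum_qa_{iq}\zeta_q,\qquad U_i(\zeta)=\lambda_i(\zeta)\,(1,\zeta_i).$$
Set $U_0=U_{k+1}=0$ and $g_i=U_i-U_{i+1}$. Regard these as polynomials in $\zeta\in\mathbb R^k$. At $\zeta=0$, for all $0\le i\le k$ and $1\le q\le k$,
$$\langle\partial_qg_i,\partial_qX_i\rangle=a_{iq}-a_{i+1,q}+\Lambda_q\mathbf 1\{i=q\}=\frac{\Lambda_q}{k+1}.\tag{6}$$

Let $v_i(\zeta)=\int\langle g_i,dX_i\rangle$, integrated from $0$ to $\zeta$ by changing coordinates $1,\dots,k$ in that order. Define
$$A_{i,\zeta}(\tilde x)=v_i(\zeta)+\langle g_i(\zeta),\tilde x-X_i(\zeta)\rangle.$$
The vector $U_i$ is orthogonal to $d(X_i-X_{i-1})=(-\zeta_i,1)\,d\zeta_i$. Summation by parts therefore gives $\sum_iv_i=0$, and then
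$$\sum_{i=0}^kA_{i,\zeta}(\tilde x_i)=\sum_{i=1}^k\lambda_i(\zeta)\,\sigma_i(\zeta_i).\tag{7}$$

Suppose $\zeta$ and $\xi$ first differ in coordinate $q$. We claim that, uniformly,
$$A_{i,\zeta}(X_i(\zeta))-A_{i,\xi}(X_i(\zeta))=\Big(\frac{\Lambda_q}{2(k+1)}+o(1)\Big)(\zeta_q-\xi_q)^2.\tag{8}$$
The left side equals $\int\langle g_i-g_i(\xi),dX_i\rangle$ along a path from $\xi$ to $\zeta$. This path clears the coordinates after $q$, changes coordinate $q$, and then sets the later coordinates. Its first and last parts have length $o(|\zeta_q-\xi_q|)$. The whole path is within $o(1)$ of the origin, so (6) proves (8).

**The arm losses.** For $i\ge1$, let $I_i$ be the convex hull of the values of $w_i$ over regular tuples. Let $J_i$ be the corresponding hull of
$$\tilde w_i-\tilde t_i=-\sum_{q>i}(\zeta_q+\zeta_q^2/2).$$
With the maximum taken over all tuples, define
$$f_i=h^2\Big(\max_\zeta A_{i,\zeta}(\tilde x)+\tfrac14\operatorname{dist}(\tilde w-\tilde t,J_i)\Big).$$
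If an affine function of $\tilde x$ has gradient $(\beta,\beta')$, then $h^2$ times that function has gradient $(\beta,c\beta+h\beta')$ in $(t,w)$. This verifies (S1) and the Lipschitz bound.

For the hub, take $I_0=\{|w|\le C(h^2+h'^2)\}$ with $C$ a large constant, and $h'=0$ if $p=2$. The arm lengths differ by at most one, and $2\theta^2>1$. Hence, for either arm,
$$h^2+h'^2\le r^{2\theta^{k+1}+o(1)}=o\big(r^{\theta^{k-1}}\big)=o\big(R_1^{1/\theta}\big).\tag{9}$$
So $I_0$ is much shorter than the gaps of $Z$ in the first window.

**The global inequality.** We show that every chain with $w_i\in I_i$ satisfies
$$h^2\max_\zeta A_{0,\zeta}(\tilde x_0)+\sum_{i=1}^kf_i(x_i)\ge0.\tag{10}$$
By (9), a point of $Z$ nearest to $w_1-w_0$ lies in the first window. This gives $\zeta_1\in D_1$ with $\sigma_1(\zeta_1)\ge0$.

For $i\ge2$, the nearest point gives a digit $\xi^*=O(1/\ell)$ with $\sigma_i(\xi^*)\ge0$, possibly outside $D_i$. Put $y=(\tilde w_i-\tilde t_i)-(\tilde w_{i-1}-\tilde t_{i-1})$. Then
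$$\sigma_i(\xi)=(1+\xi)\big(\tilde t_i-\tilde t_{i-1}+\chi_\xi(y)\big),\qquad\chi_\xi(y)=\frac{\xi y-\xi^2/2}{1+\xi}.$$
Write $d_j=\operatorname{dist}(\tilde w_j-\tilde t_j,J_j)$, and choose $y'\in J_i-J_{i-1}$ within $d_i+d_{i-1}$ of $y$. Regular tuples omit extreme digits, and later digits are much smaller than the gaps of $D_i$. So $y'$ lies between the values of $\xi+\xi^2/2$ at the extremes of $D_i$.

Since $\partial_\xi\chi_\xi(y')=(y'-\xi-\xi^2/2)/(1+\xi)^2$, the function $\xi\mapsto\chi_\xi(y')$ is unimodal on $\xi>-1$, with its peak between those extremes. Some $\zeta_i\in D_i$ therefore has $\chi_{\zeta_i}(y')\ge\chi_{\xi^*}(y')$. Both functions are $O(1/\ell)$-Lipschitz in $y$, so
$$\sigma_i(\zeta_i)\ge-O(1/\ell)\,(d_i+d_{i-1}).$$
Substitute this tuple into (7). The distance penalties absorb the errors, proving (10).

**Joining the arms.** Let $f_0$ be the sum of the first term of (10) and its left-arm counterpart. It is a maximum of affine pieces indexed by pairs of tuples, with slopes $\Lambda_1'-\Lambda_1+o(1)$ in $t$. By (10), every chain with $w_i\in I_i$ has nonnegative total cost.

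For a regular pair $(\zeta,\zeta')$, put $z_1=c+h\zeta_1$ and $s=h^2\sum_q(\zeta_q+\zeta_q^2/2)$, and define $z_1',s'$ likewise. Place the hub at the solution of
$$t+z_1w=s,\qquad-t-z_1'w=s'.$$
Since $c\ne c'$, we have $w\in I_0$. For $p=2$, use $(s,0)$. By (9), the links at the hub are tight.

Equation (8) compares the right-arm pieces at $(s,0)$. Moving to $(s-z_1w,w)$ changes $h^2A_{0,\xi}$ by $\lambda_1(\xi)\,h(\zeta_1-\xi_1)\,w$. This is zero if $\xi_1=\zeta_1$, and otherwise it is $o(h^2(\zeta_1-\xi_1)^2)$ by (9). So (8) persists at the actual hub, for both arms. The piece $(\zeta,\zeta')$ exceeds all others by at least $r^{2+o(1)}$. By (7) and (8), the chain has total cost zero.

This is a selector with $M=r^{-\Gamma_p+o(1)}$ and margin $r^{2+o(1)}$, for every sufficiently small $r$. Taking $r=T^{-1/(4+\Gamma_p)}$ in Lemma 4.3 gives
$$\mathfrak R_T\ge T^{(2+\Gamma_p)/(4+\Gamma_p)-o(1)},$$
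which completes the proof of Theorem 5.1. □
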